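# The Genus Determines the Rate of Approximate Parameterization of Algebraic Curves

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how well a compact connected piece of a real algebraic curve can be approximated, in the Hausdorff distance, by rational curves of degree $n$, or equivalently by continuous rational splines of total degree $n$. Let $E_n$ be the infimum of the error. For large $n$, it vanishes in genus zero, while $\log(1/E_n)$ has the exact order $n^2$ in genus one and the exact order $n$ in every higher genus. Singular points are allowed. If the piece involves several components, then the largest geometric genus counts.

For the intersection of two quadrics and for a plane cubic, both assumed nonsingular as complex projective curves, we also find the leading constant. The errors are $\exp(-Tn^2/16+O(n))$ and $\exp(-Tn^2/8+O(n))$, respectively, where $T$ is an explicit invariant of the period lattice and its real structure.

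The approximations in genus one are obtained from a truncated theta series, followed by a corrector step in the two special cases. The lower bounds rest on a length–area inequality.

## 1 Introduction

Geometric modeling represents curves by rational parameterizations, but its basic operations do not preserve this class. Two quadrics already meet in a curve of genus one in general, see [WJG02], and a curve of positive genus has no rational parameterization. It has to be approximated, and one would like to know what a given accuracy costs.

Many approximation methods are available. Piecewise rational approximations are constructed in [BX97, GL04]. The global methods in [PRSS09, RSS11, RSS13] produce a rational curve of the same degree as the given one, and the last two papers give conditions under which the Hausdorff distance is finite. Jüttler and Chalmovianský [JC07] optimize the control points and weights of a rational segment which follows an intersection curve. They certify the error afterwards, and they list a priori distance bounds among their open problems.

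For *functions*, the theory is well developed. If one coordinate serves as the parameter of a regular arc, then the others are algebraic functions. Unless they are rational, their best rational approximations converge geometrically and no faster, see [Gon74] and the survey [Rak16]. For *curves*, this gives an upper bound $e^{-cn}$. It gives no lower bound, since the parameterization is free and may change with $n$. This freedom is known to be valuable for fixed degree [BHS87, VŽ20]. We are not aware of an earlier determination of the rate, as $n\to\infty$, for any curve of positive genus.

This paper determines the rate for all algebraic curves. Let $E_n$ be the infimum of the Hausdorff distances between a compact connected piece of a curve of geometric genus $g$ and the rational segments of degree $n$. We prove (Theorem 4) that there are positive constants $c,M$, depending on the piece, such that for large $n$

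$$
\begin{aligned}
E_n&=0 &&\text{if } g=0,\\
e^{-Mn^2}\le E_n&\le e^{-cn^2} &&\text{if } g=1,\\
e^{-Mn}\le E_n&\le e^{-cn} &&\text{if } g\ge2 .
\end{aligned}\tag{1}
$$

For a nonsingular intersection of two quadrics we prove (Theorem 3) that

$$E_n=\exp\bigl(-Tn^2/16+O(n)\bigr),$$

with the invariant $T$ defined in (2). Thus the smallest degree which achieves a tolerance $\varepsilon$ is $4\sqrt{\log(1/\varepsilon)/T}$, up to a bounded additive term. The same results hold for splines, if $n$ denotes the total degree. The lower bounds therefore apply to every method which produces continuous rational splines.

The lower bounds use Ahlfors' length–area method [Ahl35] and the straightening of triangles due to Thurston and Gromov [Gro82]. A qualitative relative of the last line of (1) is the theorem that sets of capacity zero are removable for holomorphic maps into compact Riemann surfaces of genus at least two [Nis79, Jär91]. The theta parameterization in genus one is classical. The plan of predicting a whole segment and then correcting its residual in the implicit equations is taken from [JC07], although both of our steps are different.

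Section 2 fixes the problem and reduces splines to single segments. Section 3 constructs the approximations in genus one. Section 4 proves the lower bounds and identifies the exact constant. Section 5 deals with general pieces, including singular ones, and Section 6 lists the remaining questions.

## 2 Preliminaries

We define the error of best approximation and the invariant which governs it in genus one. The letters $c$ and $M$ denote positive constants which do not depend on $n$ or on the approximating curve. Their values may change from line to line.

### 2.1 The approximation problem

Let $N\ge2$. A *rational segment of degree $n$* is a curve

$$\mathbf x(t)=\bigl(x_1(t),\dots,x_N(t)\bigr)/x_0(t),\qquad t\in[0,1],$$

where the $x_i$ are real polynomials of degree at most $n$, and $x_0$ has no zero in $[0,1]$. By a Möbius transformation, the parameter domain may be replaced with any closed proper arc of a circle or line in the Riemann sphere.

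A *piece* is a compact connected semialgebraic set $\Gamma\subset\mathbb R^N$ of dimension one. We study

$$E_n(\Gamma)=\inf_{\mathbf x}\ \mathrm{HD}\bigl(\mathbf x([0,1]),\Gamma\bigr),$$

where HD is the two-sided Hausdorff distance and $\mathbf x$ runs through the rational segments of degree $n$.

Algebraic curves are considered in the complex projective space $\mathbb P^N$, with coordinates $Z=(Z_0,\dots,Z_N)$. For an irreducible curve $C$, we denote the degree by $d$ and the normalization by $\nu:X\to C$. The genus of $C$ is that of $X$. The *genus of a piece* is the largest genus of an irreducible component of its Zariski closure. Each such component contains an arc of the piece, and so it is defined over $\mathbb R$.

### 2.2 Spline curves

The *total degree* of a continuous rational spline curve is the sum of the degrees of its segments.

**Lemma 1** *The image of a continuous rational spline curve of total degree $n$ is a Hausdorff limit of images of rational segments of degree $n$ with the same end points. Hence $E_n(\Gamma)$ does not change if such splines are admitted.*

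*Proof* By induction, it suffices to join two segments $\mathbf x,\mathbf y$. Parameterize both over $[0,\infty]$, with $\mathbf x(\infty)=\mathbf y(0)=\mathbf p$, and consider

$$\mathbf x(t)+\mathbf y(\eta t)-\mathbf p,\qquad \eta>0 .$$

This curve has the required end points, and its degree is at most the sum of the two degrees. As $\eta\to0$, its difference from $\mathbf x(t)$ tends to zero uniformly for $t\le\eta^{-1/2}$. So does its difference from $\mathbf y(\eta t)$ for $t\ge\eta^{-1/2}$. $\square$

*Remark 1* The $G^1$ boundary conditions of [JC07] can be imposed without affecting our rates. Suppose that $\mathbf x$ is parameterized over $[0,\infty]$ and that $\mathbf x(0)=\mathbf p+\mathbf e$. Add

$$\frac{-\mathbf e+\mathbf v\,t/\eta}{(1+t/\eta)^3},\qquad \mathbf v=-3\mathbf e+\eta(\mathbf t-\mathbf x'(0)).$$

The new curve starts at $\mathbf p$ with the tangent $\mathbf t$, and the point and tangent at the other end are unchanged. The degree grows by three and the error by at most $4\|\mathbf e\|+O(\eta)$. When an arc is approximated below, the end points are within the error bound of its end points.

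### 2.3 Curves of genus one

Let $C$ be an irreducible real curve of genus one with infinitely many real points. Choose a holomorphic differential $\alpha\neq0$ on $X$ which is defined over $\mathbb R$. Its period lattice $\Lambda$ is invariant under complex conjugation. Let $V$ be the area of a period parallelogram, and put

$$\ell=\min\{|\lambda| : 0\ne\lambda\in\Lambda\cap(\mathbb R\cup i\mathbb R)\},\qquad T=\frac{2\pi V}{\ell^2}.\tag{2}$$

The number $T$ does not depend on the choice of $\alpha$.

We obtain exact constants for the following curves $C=\{F=0\}$.

- **(Q)** $N=3$ and $F=(F_1,F_2)$ consists of real forms of degree $D=2$. Here $d=4$.
- **(P)** $N=2$ and $F$ is a real form of degree $D=3$. Here $d=3$.

In both cases we assume that the Jacobian matrix $F'$ has rank $N-1$ at every complex projective point of $C$. Then $C$ is nonsingular, irreducible and of genus one. These are the only two types of curves of genus one which arise as transversal intersections of two surfaces in $\mathbb P^3$.

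## 3 Approximate parameterization in genus one

We lift the uniformization of the curve to homogeneous coordinates and truncate its Fourier series. This predictor works for every curve as in Section 2.3. In the cases (Q) and (P), a corrector then multiplies the exponent of the error by $D$.

### 3.1 The theta parameterization

Fix a component of the real locus of $X$, and a period $\lambda_0$ which attains the minimum in (2). We use the coordinate $\zeta=(2\pi i/\lambda_0)\int\alpha$, with the base point on this component. Then $X=\mathbb C/\Lambda'$, where $2\pi i\in\Lambda'$ and a period parallelogram has the area $2\pi T$.

Complex conjugation on $X$ is induced by $\sigma(\zeta)=-\bar\zeta$ if $\lambda_0$ is real, and by $\sigma(\zeta)=\bar\zeta$ otherwise. The fixed line $\Sigma$ of $\sigma$ covers the chosen component. We regard $\nu$ as a function of $\zeta$ and write

$$s=\operatorname{Re}\zeta,\qquad a=d/T,\qquad w=e^{as^2/2},\qquad h^*(\zeta)=\overline{h(\sigma\zeta)} .$$

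**Lemma 2** *The map $\nu$ has an entire lift $\Theta:\mathbb C\to\mathbb C^{N+1}\setminus\{0\}$ such that $\|\Theta\|/w$ is $\Lambda'$-periodic and $\Theta^*=\Theta$. For $\lambda\in\Lambda'$,*

$$\Theta(\zeta+\lambda)=e_\lambda(\zeta)\Theta(\zeta),\qquad e_\lambda(\zeta)=\mathrm{const}\cdot e^{a\zeta\operatorname{Re}\lambda}.\tag{3}$$

*In particular, $\chi=e_{2\pi i}$ is a constant of modulus one.*

*Proof* Take any entire lift without zeros. The function $\Delta\log\|\Theta\|$ is periodic, and its integral over a period parallelogram is $2\pi d$. Its mean value is therefore $a$. Hence $\log\|\Theta\|-as^2/2$ is the sum of a periodic and a harmonic function. We remove the latter by multiplying $\Theta$ with the exponential of an entire function.

The holomorphic factor $e_\lambda$ now has the modulus $w(\zeta+\lambda)/w(\zeta)$, which gives (3). Finally, $\Theta^*$ is another lift of $\nu$, and it differs from $\Theta$ by a bounded entire factor. This factor is a constant of modulus one, and it can be removed by rescaling $\Theta$. $\square$

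Let $H_j$, $j\ge1$, consist of the scalar or vector-valued entire functions with $h(\zeta+2\pi i)=\chi^jh(\zeta)$. They have Fourier series $\sum h_ke^{k\zeta}$, where $k$ runs through a coset of $\mathbb Z$ in $\mathbb R$. For $h\in H_j$ and $I\subset\mathbb R$ we define

$$h^\sharp(s)=\max_{\operatorname{Re}\zeta=s}\frac{\|h(\zeta)\|}{w^j},\qquad s_k=\frac{k}{ja},\qquad \Pi_Ih=\sum_{s_k\in I}h_ke^{k\zeta}.$$

Estimating the Fourier integral for $h_k$ on the line $s=s_k$ gives

$$(\Pi_Ih)^\sharp(s)\le\sum_{s_k\in I}e^{-ja(s-s_k)^2/2}\,h^\sharp(s_k).\tag{4}$$

The involution $*$ preserves $H_j$, since $\Theta^*=\Theta$. It commutes with $\Pi_I$ if $I=-I$.

### 3.2 Predictor step

Put

$$S=\frac n{2a},\qquad P=\Pi_{[-S,S]}\quad\text{on } H_1 .$$

Consider a $\mathbb C^{N+1}$-valued function $\varphi\in H_1$ with $\varphi=P\varphi=\varphi^*$. Its exponents satisfy $|k|\le n/2$. Up to a scalar factor, it is a polynomial of degree at most $n$ in $z=e^\zeta$. On $\Sigma$, the function $\varphi$ is real, and $z$ runs through the positive axis or the unit circle.

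Let $\mathbf x$ be the affine curve with homogeneous coordinates $\varphi$. If its denominator has no zero on a compact interval $I\subset\Sigma$, then $\mathbf x(I)$ is the image of a rational segment of degree $n$. The only exception occurs when $e^I$ is the whole circle, and then $\mathbf x(I)$ is a Hausdorff limit of such images. In either case it can be used to bound $E_n$.

**Lemma 3** *Let $I\subset\Sigma$ be a compact interval with $\nu(I)\subset\mathbb R^N$. For large $n$, the curve $\mathbf x$ with homogeneous coordinates $P\Theta$ satisfies*

$$\max_I\|\mathbf x-\nu\|\le\exp\Bigl(-\frac{T}{8d}n^2+Mn\Bigr).$$

*Proof* The function $\Theta^\sharp$ is bounded. By (4), we have $\|\Theta-P\Theta\|\le\exp(-aS^2/2+MS)$ on $I$, and $aS^2/2=Tn^2/(8d)$. The denominator of $\Theta$ is bounded away from zero on $I$. $\square$

### 3.3 The linearized equations

For the rest of this section we assume (Q) or (P). The residual $F(\varphi)$ belongs to $H_D$. Since $(N-1)D=N+1$, the residual and $\varphi$ both have $(N+1)n+O(1)$ Fourier coefficients. The corrector will annihilate all coefficients of the residual, except for a bounded number of outermost ones.

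We use the weight and the norm

$$m(s)=e^{(|s|-S)/2},\qquad \|h\|_m=\sup_s\frac{h^\sharp(s)}{m(s)},$$

and we write $J=F'(\Theta)$.

**Lemma 4** *There is a linear operator $R$ which maps the $\mathbb C^{N-1}$-valued functions $f\in H_D$ of finite norm to $\mathbb C^{N+1}$-valued functions in $H_1$, such that*

$$JRf=f,\qquad (Rf)^*=Rf^*,\qquad \|Rf\|_m\le M\|f\|_m .$$

*Proof* The weight depends on $S$ only through a constant factor, so the operator norm does not depend on $n$.

First we solve a scalar equation on the cylinder $\mathbb C/2\pi i\mathbb Z$. For a continuous function $\beta$ with $|\beta|\le m$, let

$$\mathcal K\beta(\zeta)=\frac1{2\pi}\iint\Bigl(\coth\frac{\zeta-\xi}2+\operatorname{sgn}\operatorname{Re}\xi\Bigr)\beta(\xi)\,dA(\xi).$$

The bracket has an integrable singularity at $\xi=\zeta$ and is bounded away from it. Unless $\operatorname{Re}\xi$ lies between $0$ and $s$, it decays like $e^{-|s-\operatorname{Re}\xi|}$. Consequently $|\mathcal K\beta|\le Mm$. The kernel is holomorphic in $\zeta$ apart from the principal part $1/(\pi(\zeta-\xi))$. Therefore $\bar\partial\mathcal K\beta=\beta$ in the sense of distributions, where $\bar\partial=\partial/\partial\bar\zeta$.

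The kernel of $J$ has dimension two. It contains $\Theta$ by Euler's identity, and it contains $\Theta'$ because $F(\Theta)=0$. Since $\nu$ is an immersion, it has the basis

$$\Theta,\qquad \widehat\Theta=\Theta'-as\,\Theta .$$

By (3), translation by $\lambda$ multiplies $\widehat\Theta$ by $e_\lambda$, too. Moreover, $\bar\partial\widehat\Theta=-\frac a2\Theta$.

Let $G=J^\dagger(JJ^\dagger)^{-1}$, where $\dagger$ denotes the conjugate transpose. Translation by $\lambda$ multiplies $G$ and $\bar\partial G$ by $e_\lambda^{1-D}$. From $JG=\mathrm{id}$ we get $J\bar\partial G=0$, so that

$$\bar\partial G=\Theta\,b_0+\widehat\Theta\,b_1$$

with smooth row vectors $b_0,b_1$. These have the multipliers $e_\lambda^{-D}$. By periodicity, $\|G\|\le Mw^{1-D}$, $\|b_i\|\le Mw^{-D}$ and $\|\widehat\Theta\|\le Mw$.

The scalar functions $b_if$ are defined on the cylinder and are bounded by $M\|f\|_m\,m$. Put

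$$v_1=\mathcal K(b_1f),\qquad v_0=\mathcal K\bigl(b_0f+\tfrac a2v_1\bigr),\qquad Rf=Gf-v_0\Theta-v_1\widehat\Theta .$$

Then $\bar\partial Rf=0$, and hence $Rf\in H_1$. We also have $JRf=f$ and the norm estimate. Replacing $Rf$ with $\frac12(Rf+(Rf^*)^*)$ preserves these properties and gives the symmetry. $\square$

### 3.4 Corrector step

Let $K>0$ be a constant, to be chosen below, and let $n$ be so large that $S>K$. Put $Q=\Pi_{[-S+K,\,S-K]}$ on $H_D$. On the finite-dimensional real space of $\mathbb C^{N-1}$-valued functions with $f=Qf=f^*$, we define

$$\varphi_f=P(\Theta+Rf),\qquad \Psi(f)=f-QF(\varphi_f).$$

The predictor corresponds to $f=0$. The corrector iterates $\Psi$, starting there.

**Lemma 5** *The constant $K$ can be chosen independently of $n$ so that the iteration converges. For the limit $f$, the function $\varphi=\varphi_f$ satisfies $\varphi=P\varphi=\varphi^*$ and*

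$$QF(\varphi)=0,\qquad \varphi^\sharp\le M\ \text{ on }\mathbb R,\qquad (\varphi-\Theta)^\sharp\le Mm\ \text{ for }|s|\le S-K .$$

*Proof* In this proof, the constants $M$ are also independent of $K$. We combine (4) with the inequality $m(s')\le m(s)e^{|s-s'|/2}$. For $h\in H_D$ we obtain

$$\|Qh\|_m\le M\sup_{|s|\le S-K}\frac{h^\sharp(s)}{m(s)}.\tag{5}$$

For $h\in H_1$ and $|s|\le S-K$ we obtain

$$(h-Ph)^\sharp(s)\le\theta_K\,m(s)\sup_{|s'|>S}\frac{h^\sharp(s')}{m(s')},\tag{6}$$

where

$$\theta_K=\sup_s\sum_{|s_k-s|\ge K}e^{-a(s-s_k)^2/2+|s-s_k|/2}.$$

This number is independent of $n$ and tends to zero as $K\to\infty$.

Assume that $\theta_K\le1$ and $\|f\|_m\le1$. For $|s|>S$ we have $m\ge1$, and hence $(\Theta+Rf)^\sharp\le Mm$. Now (6) and Lemma 4 give

$$(\varphi_f-\Theta)^\sharp\le M(\|f\|_m+\theta_K)\,m\qquad\text{for }|s|\le S-K.\tag{7}$$

On this strip, $m\le1$. Since $F$ is homogeneous and $F(\Theta)=0$, it follows that there

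$$F(P\Theta)^\sharp\le M\theta_Km,\qquad \|F'(\varphi_f)-J\|\le M(\|f\|_m+\theta_K)\,w^{D-1}.$$

For a direction $h=Qh$ we have $h=QJRh$. The derivative of $\Psi$ is therefore

$$\Psi'(f)h=Q\bigl[(J-F'(\varphi_f))Rh+F'(\varphi_f)(Rh-PRh)\bigr].$$

By (5) and (6), there is a constant $M_1\ge1$ with

$$\|\Psi(0)\|_m\le M_1\theta_K,\qquad \|\Psi'(f)\|\le M_1(\|f\|_m+\theta_K).$$

Let $r=1/(4M_1)$, and choose $K$ so that $M_1\theta_K\le r/2$. On the ball $\|f\|_m\le r$, the map $\Psi$ has Lipschitz constant at most $1/2$, and it maps this ball into itself. The iteration converges to a fixed point, at which $QF(\varphi_f)=0$.

The function $(\Theta+Rf)^\sharp$ is bounded by $M$ on $[-S,S]$. Thus (4) gives $\varphi^\sharp\le M$ on all of $\mathbb R$. The last assertion follows from (7). $\square$

**Theorem 1** *In the cases (Q) and (P), every piece $\Gamma\subset C$ satisfies, for large $n$,*

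$$E_n(\Gamma)\le\exp\Bigl(-\frac{DT}{8d}n^2+Mn\Bigr).$$

*Proof* We use the real component which contains $\Gamma$. Then $\Gamma=\nu(I)$ for a compact interval $I\subset\Sigma$. Choose a compact interval $I'$ which contains $I$ in its interior and satisfies $\nu(I')\subset\mathbb R^N$.

Let $\varphi$ be as in Lemma 5. Then $F(\varphi)^\sharp\le M$ on $\mathbb R$, and $F(\varphi)$ contains only terms with $|s_k|>S-K$. By (4), we have on $I'$

$$\|F(\varphi)\|\le\exp\bigl(-DaS^2/2+MS\bigr)\le\exp\Bigl(-\frac{DT}{8d}n^2+Mn\Bigr).$$

Also, $\varphi-\Theta=O(e^{-S/2})$ on $I'$. Hence the associated affine curves $\mathbf x$ converge to $\nu$ uniformly on $I'$.

For large $n$, the point of the real curve which is closest to $\mathbf x(\zeta)$ has the form $\nu(\xi(\zeta))$, where $\xi:I'\to\Sigma$ is continuous and uniformly close to the identity. Since $F'$ has full rank,

$$\|\mathbf x(\zeta)-\nu(\xi(\zeta))\|\le M\|F(\varphi(\zeta))\| .$$

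By the intermediate value theorem, $\xi$ maps some subinterval of $I'$ exactly onto $I$, with end points going to end points. The restriction of $\mathbf x$ to this subinterval has the required Hausdorff distance from $\Gamma$. $\square$

## 4 Lower bounds for the error

We extend an arbitrary approximating segment to the Riemann sphere and study the region where it stays close to the given curve. Its degree limits how fast it can move away from the curve. The genus limits the area which it can cover in the meantime.

### 4.1 A length–area inequality

Let $C$ be an irreducible, possibly singular curve of genus $g\ge1$ with infinitely many points in $\mathbb R^N$. Let $F$ be a vector of forms of a common degree $D$ whose zero set is $C$. We define

$$\omega=\frac i\pi\,\partial\bar\partial(\log\|Z\|+\psi),\qquad u=\log\|F(Z)\|-D(\log\|Z\|+\psi).$$

Here $\psi$ is a smooth real function on $\mathbb P^N$ such that $\omega$ is positive definite at the points of $C$. The choice $\psi=0$ is sufficient until Section 4.4. The integral of $\omega$ over a projective curve is its degree. Near $C$, lengths are measured in the Hermitian metric whose area form on complex curves is $\omega$.

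The sets $\{u<\tau\}$ form a basis of neighborhoods of $C$. We fix a level $\tau_0<0$ which is so low that $\{u\le\tau_0\}$ lies in each of the finitely many neighborhoods used below.

A nonconstant rational segment of degree $n$ extends to a holomorphic map $\varphi:\mathbb P^1\to\mathbb P^N$ of degree at most $n$. Its image is not contained in $C$, because $g\ge1$. Hence $v=u\circ\varphi$ is smooth, except at finitely many points where it is $-\infty$. For $\tau<\tau_0$, let

$$\Omega_\tau=\{v<\tau\},\qquad A(\tau)=\int_{\Omega_\tau}\varphi^*\omega .$$

The function $A$ is nondecreasing. Almost every $\tau$ is a regular value of $v$. For these values, let $L(\tau)$ be the length of $\varphi|_{\partial\Omega_\tau}$.

**Lemma 6** *For $\tau<\tau_0$ we have $A(\tau)\le n$, and almost everywhere*

$$L(\tau)^2\le2\pi D\,(n-A(\tau))\,A'(\tau).\tag{8}$$

*Proof* The function $\log\|F(\varphi)\|$ is subharmonic for any local holomorphic lift of $\varphi$. Thus $\Delta v\,dx\,dy\ge-2\pi D\,\varphi^*\omega$. For a regular value $\tau$, Green's formula on $\{v\ge\tau\}$ gives

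$$0\le\int_{v=\tau}|\nabla v|\,|dz|=-\iint_{v\ge\tau}\Delta v\,dx\,dy\le2\pi D\,(n-A(\tau)).$$

On $\Omega_{\tau_0}$, write $\varphi^*\omega=p^2\,dx\,dy$ with $p\ge0$. By the coarea formula,

$$A'(\tau)\ge\int_{v=\tau}\frac{p^2}{|\nabla v|}\,|dz|$$

almost everywhere. All these integrals are independent of the local coordinate $z=x+iy$. Now apply the Cauchy–Schwarz inequality to $L(\tau)=\int_{v=\tau}p\,|dz|$. $\square$

When integrating (8), we use that $\int\Phi(A)A'\,d\tau$ is at most the integral of $\Phi$ between the extreme values of $A$. This holds for monotone $A$ and continuous $\Phi\ge0$.

### 4.2 Bounding the area by the length

We need a smooth map $\rho$ from a neighborhood $U$ of $C$ to $X$ such that $\rho\circ\nu$ has degree one. Such a map exists even if $C$ is singular. Take a continuous map $X\to X$ of degree one which is constant on a disk containing all preimages of singular points. It factors through a continuous map $C\to X$. Since the pair $(\mathbb P^N,C)$ can be triangulated, $C$ is a deformation retract of arbitrarily small open neighborhoods $U$. We compose with the retraction and pass to a homotopic smooth map.

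In the following, $\rho$ is any fixed map with this degree property.

**Lemma 7** *Let $\tau<\tau_0$ be a regular value.*

*(a) If $\rho\circ\varphi$ maps every boundary curve of $\Omega_\tau$ to a contractible loop, then $A(\tau)\le ML(\tau)^2$.*

*(b) If $g\ge2$, then $A(\tau)\le ML(\tau)$, without a condition on the boundary curves.*

*Proof* Give $X$ a metric of constant curvature $0$ or $-1$, with area form $\mu$. We may assume that $U$ deformation retracts onto $C$. Topologically, $C$ arises from $X$ by identifying finitely many points. Hence $H_2(U;\mathbb R)$ is spanned by $\nu_*[X]$, and

$$\omega=\frac{d}{\operatorname{area}X}\,\rho^*\mu+\mathrm d\eta$$

with a smooth 1-form $\eta$ on $U$.

The integral of $\eta$ over a loop of length $l$ in $\{u\le\tau_0\}$ has modulus at most $M\min(l,l^2)$. For short loops, this follows by subtracting a form with constant coefficients in a coordinate ball. It remains to estimate $\int f^*\mu$ on each component of $\Omega_\tau$, where $f=\rho\circ\varphi$. The total length of $f|_{\partial\Omega_\tau}$ is at most $ML(\tau)$.

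Consider a path of length $l$ in the universal cover of $X$, and the geodesic cone over it with the apex at its initial point. In the flat case, the cone has area at most $l^2$. In the hyperbolic case, its area is at most the integral of $\tanh(r/2)$ along the path, where $r$ is the distance from the apex. This is at most $\min(l,l^2)$.

(a) Close all boundary curves with such cones. Since $\Omega_\tau\subset\mathbb P^1$, each component becomes a sphere. A map from a sphere to $X$ lifts to the universal cover, and so it has degree zero. The claim follows from the bound for the cones.

(b) Close only those boundary curves whose images are contractible. This changes the integral by at most $ML(\tau)$. Each remaining loop is at least as long as the shortest closed geodesic of $X$, so there are at most $ML(\tau)$ of them.

Each component has become a sphere with $k$ holes. If $k=0$, it contributes nothing. Otherwise, triangulate it with three vertices on each boundary curve and no others. This gives $5k-4$ triangles.

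For an oriented edge $e$, let $b(e)$ be the signed area enclosed by a lift of $f|_e$ and the geodesic chord between its end points. This number is independent of the lift and changes sign with the orientation. By the bound for cones, $|b(e)|$ is at most the length of $f|_e$.

The integral of $f^*\mu$ over a triangle is the sum of the three numbers $b(e)$ and the signed area of a geodesic triangle. The latter has modulus at most $\pi$. The interior edges cancel in the sum over all triangles. Thus the contribution of the component is bounded by $5\pi k$ plus the length of the image of its boundary. Summation over the components proves (b). $\square$

We now fix a ball $B\subset\mathbb R^N$. Constants may depend on $B$, but not on the number $\delta$ below.

**Lemma 8** *Suppose that the segment lies in $B$ and has diameter at least $\delta\in(0,1]$. If $\tau<\tau_0$ is a regular value with $[0,1]\subset\Omega_\tau$, then $L(\tau)\ge c\delta$ or $A(\tau)\ge c$.*

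*Proof* Choose $N$ independent real linear forms on $\mathbb R^N$, none of which vanishes at a point at infinity of $C$. They extend to holomorphic maps from a neighborhood of $C$ to the Riemann sphere, and their derivatives are bounded on $\{u\le\tau_0\}$.

For one of these forms, the composition $h$ with $\varphi$ maps $[0,1]$ onto an interval $I$ of length at least $c\delta$. This interval lies in a fixed interval $[-b,b]$. The part of $h(\partial\Omega_\tau)$ in the square $[-b,b]+i[-b,b]$ has length at most $ML(\tau)$.

Assume that $ML(\tau)<\min(|I|,b)$. Then $h(\partial\Omega_\tau)$ misses some vertical cross-section of the square through a point of $I$. It also misses horizontal cross-sections which fill at least half of the square. The union of these cross-sections is connected and meets $h(\Omega_\tau)$.

Since $h$ is an open map, the boundary of $h(\Omega_\tau)$ is contained in $h(\partial\Omega_\tau)$. The whole union therefore lies in $h(\Omega_\tau)$, and $A(\tau)\ge c$. $\square$

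### 4.3 Distance bounds

The next result requires only that the segment is close to the curve. It need not cover a prescribed piece.

**Theorem 2** *Let $C$ be an irreducible curve of genus $g\ge1$ with infinitely many points in $\mathbb R^N$, and let $B\subset\mathbb R^N$ be a ball. Consider a rational segment of degree $n$ in $B$ whose diameter is at least $\delta\in(0,1]$. The largest distance $\varepsilon$ of its points from $C\cap\mathbb R^N$ satisfies*

$$\varepsilon\ge\begin{cases}(\delta/2)^{Mn}\,e^{-Mn^2}&\text{if }g=1,\\[2pt] (\delta/2)^{Mn}&\text{if }g\ge2,\end{cases}$$

*where $M$ depends only on $C$ and $B$.*

*Proof* We may assume that $\varepsilon\le1$. Let $\tau_*=\max_{[0,1]}v$. Since $F$ is Lipschitz continuous on bounded sets,

$$\tau_*\le\log\varepsilon+M.\tag{9}$$

It therefore suffices to bound $\tau_0-\tau_*$. Consider a regular value $\tau\in(\tau_*,\tau_0)$.

If $L(\tau)$ is below a sufficiently small constant $L_1$, then all boundary loops have contractible images. By Lemma 7(a), we have $A\le ML^2$, and this is smaller than $1$ and than the constant in Lemma 8. Hence $L\ge c\delta$, and $L^2\ge c(\delta^2+A)$.

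If $L(\tau)\ge L_1$, then $L^2\ge c(\delta^2+1)$. For $g\ge2$, Lemma 7(b) also gives $L^2\ge cA^2$.

In all cases,

$$L^2\ge c\,\bigl(\delta^2+W(A)\bigr),\qquad W(y)=\begin{cases}\min(y,1)&\text{if }g=1,\\ y+y^2&\text{if }g\ge2 .\end{cases}\tag{10}$$

Combining this with (8) and integrating gives

$$\tau_0-\tau_*\le Mn\int_0^n\frac{dy}{\delta^2+W(y)} .$$

The integral is at most $\log(1+\delta^{-2})+n$ for $g=1$, and at most $\log(1+\delta^{-2})+1$ for $g\ge2$. $\square$

### 4.4 The exact constant

In the cases (Q) and (P), the same argument reaches the exponent of Theorem 1.

**Theorem 3** *Let $C$ be a nonsingular intersection of two quadrics as in (Q), or a nonsingular plane cubic as in (P). For every piece $\Gamma\subset C$,*

$$\log E_n(\Gamma)=\begin{cases}-Tn^2/16+O(n)&\text{in case (Q)},\\[2pt] -Tn^2/8+O(n)&\text{in case (P)}.\end{cases}$$

*Only the term $O(n)$ depends on the choice of $\Gamma$.*

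*Proof* Both constants equal $DT/(8d)$, so the upper bound is Theorem 1. For the lower bound, we first adapt the metric to the curve.

On $C=X$, the Fubini–Study form and the area form of the flat metric $(d/V)|\alpha|^2$ have the same integral $d$. Hence we can choose $\psi$ on $C$ so that $\omega|_C$ is the flat area form. Extend $\psi$ smoothly to $\mathbb P^N$, and make it invariant under conjugation by averaging.

Next, add a large multiple of $\|F\|^2/\|Z\|^{2D}$ to $\psi$. At a point of $C$, the complex Hessian of this function is positive semidefinite, and its kernel is the tangent line. Thus $\omega$ becomes positive definite along $C$, and $\omega|_C$ is unchanged.

Let $\rho$ be the closest point projection onto $C$ in this metric. It commutes with conjugation. Its derivative has norm one at the points of $C$, and the distance from $C$ is $O(e^u)$, because $F'$ has full rank. Consequently,

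$$\|\rho'\|\le1+Me^u.\tag{11}$$

Consider a rational segment of degree $n$ with a small Hausdorff distance $\varepsilon$ from $\Gamma$. It lies in a fixed ball, and its diameter is bounded below. Let $\tau_*$ be as in (9), and let $\tau\in(\tau_*,\tau_0)$ be a regular value.

The oriented boundary curves $\gamma_j$ of $\Omega_\tau$ define periods

$$\lambda_j=\int_{\gamma_j}(\rho\circ\varphi)^*\alpha\in\Lambda .$$

By Stokes' theorem, $\sum\lambda_j=0$. Since the segment is real, conjugation maps $\Omega_\tau$ to itself and reverses the orientation. Each index $j$ therefore has a partner $j'$ with $\lambda_{j'}=-\bar\lambda_j$.

Suppose that some $\lambda_j$ is nonzero. Then either $\lambda_j$ is real or purely imaginary, or else $j'\neq j$ and $\lambda_j+\lambda_{j'}$ is nonzero and purely imaginary. In both cases, the periods split into two groups whose sums have modulus at least $\ell$. Hence $\sum|\lambda_j|\ge2\ell$. By (11),

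$$(1+Me^\tau)\,L(\tau)\ge L_0,\qquad\text{where}\quad L_0^2=\frac{4\ell^2d}{V}=\frac{8\pi d}{T}.\tag{12}$$

If all $\lambda_j$ vanish, then all loops are contractible, and $A\le ML^2$ by Lemma 7(a). Thus there is a constant $A_0$ such that (12) holds whenever $A(\tau)>A_0$.

We split $(\tau_*,\tau_0)$ into two intervals, according to whether $A\le A_0$ or $A>A_0$. On the first one, (10) and (8) give $c\le nA'$, so its length is at most $Mn$. On the second one, (12) and (8) give

$$L_0^2\,(1-2Me^\tau)\le2\pi D\,(n-A)A' .$$

The integral of the right-hand side is at most $\pi Dn^2$, and that of $e^\tau$ is at most $1$. The length of this interval is therefore at most

$$\frac{\pi Dn^2}{L_0^2}+M=\frac{DT}{8d}\,n^2+M .$$

Together with (9), this gives $\log(1/\varepsilon)\le DTn^2/(8d)+Mn$. $\square$

### 4.5 Example

The main example of [JC07] is the intersection of the cylinder $x^2+y^2=1.44$ with the sphere $(x-1)^2+y^2+z^2=4$. It is parameterized by the Jacobi functions of modulus $k$, where $k^2=33/40$:

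$$x=1.2\,(1-2k^2\operatorname{sn}^2),\qquad y=2.4\,k\operatorname{sn}\operatorname{dn},\qquad z=\sqrt{3.96}\,\operatorname{cn}.$$

The curve is nonsingular, and its period lattice is generated by $4\mathsf K$ and $2\mathsf K+2i\mathsf K'$. Here $\mathsf K\approx2.3181$ and $\mathsf K'\approx1.6472$ are the complete elliptic integrals. We get $V=8\mathsf K\mathsf K'$, $\ell=4\mathsf K'$ and $T=\pi\mathsf K/\mathsf K'$. For every arc, and also for the whole closed curve,

$$\log E_n=-\frac{\pi\mathsf K}{16\,\mathsf K'}\,n^2+O(n),\qquad \frac{\pi\mathsf K}{16\,\mathsf K'}\approx0.2763 .$$

The period $2\mathsf K+2i\mathsf K'$ is shorter than $\ell$. Hence the restriction to real and purely imaginary periods in (2) affects the answer in this example.

## 5 Pieces with singular points and several components

We can now treat an arbitrary piece. It may pass through singular points, change branches there, or branch like a graph.

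**Theorem 4** *Let $\Gamma\subset\mathbb R^N$ be a compact connected semialgebraic set of dimension one, and let $g$ be the largest geometric genus of a component of its Zariski closure. There are positive constants $c,M$, depending on $\Gamma$, such that (1) holds for all sufficiently large $n$.*

*Proof* *Upper bounds.* The set $\Gamma$ is a finite connected graph. It can be traced by a chain of finitely many arcs, with repetitions allowed. Each of them is the image of a compact arc in the real locus of the normalization of a component.

An arc on a component of genus zero is a rational segment. An arc on a component of genus one has uniform rational approximations of degree $q$ with error $O(e^{-cq^2})$, by Lemma 3. Every other arc has a real analytic parameterization. By Bernstein's theorem, it has uniform polynomial approximations of degree $q$ with error $O(e^{-cq})$.

We choose $q$ as a fixed fraction of $n$, and close the gaps between consecutive approximations with line segments. Lemma 1 then gives the three upper bounds.

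*Lower bounds.* Let $C$ be a component of genus $g\ge1$. Choose a point $\mathbf p\in\Gamma\cap C$ which lies on no other component. Choose $r\in(0,1)$ so that the ball of radius $2r$ about $\mathbf p$ meets no other component and does not contain $\Gamma$.

A segment with Hausdorff distance $\varepsilon<r/2$ from $\Gamma$ comes within $\varepsilon$ of $\mathbf p$. It also leaves the closed ball $B$ of radius $r$ about $\mathbf p$. Hence it has a subsegment in $B$ with diameter at least $r/2$. Every point of this subsegment is within $\varepsilon$ of $C\cap\mathbb R^N$, and Theorem 2 applies. $\square$

*Remark 2* The offsets of a planar polynomial cubic $(x(t),y(t))$ are rational images of the curve $z^2=x'(t)^2+y'(t)^2$, whose components have genus at most one. Every piece of such an offset therefore satisfies $E_n\le e^{-cn^2}$ for large $n$, even if it contains cusps or self-intersections.

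The algorithm of [JC07] optimizes the denominator together with the numerators. The fast rate in genus one is impossible without a denominator.

**Proposition 1** *Let $\Gamma$ be a piece of genus $g\ge1$. For large $n$, every polynomial segment of degree $n$ has Hausdorff distance at least $e^{-Mn}$ from $\Gamma$.*

*Proof* Assume the contrary, and pass to subsegments as in the previous proof. For a sequence of degrees $n\to\infty$, we get polynomial segments $\mathbf x_n$ in $B$, with diameters at least $r/2$, such that

$$\max_{[0,1]}\|F(1,\mathbf x_n)\|^{1/n}\to0 .$$

By Bernstein's inequality for the growth of a polynomial outside an interval, $F(1,\mathbf x_n)\to0$ locally uniformly on $\mathbb C$.

If the maps $\mathbf x_n:\mathbb C\to\mathbb P^N$ form a normal family, then a subsequence has a nonconstant holomorphic limit. Otherwise, the rescaling lemma of Zalcman and Brody [Zal75, Bro78] gives bounded $z_n$ and positive $r_n\to0$ such that a subsequence of $\mathbf x_n(z_n+r_nz)$ has such a limit.

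In both cases, the limit maps $\mathbb C$ into $C$. By Hurwitz's theorem, it omits the finitely many points at infinity of $C$. It therefore lifts to a nonconstant map from $\mathbb C$ into $X$ with at least one point removed. Since $g\ge1$, that surface is covered by the disk, and this contradicts Liouville's theorem. $\square$

## 6 Conclusion

The genus, which decides whether an exact parameterization exists, also decides the cost of an approximate one. For a fixed compact connected piece, the smallest total degree which achieves a tolerance $\varepsilon\to0$ stays bounded in genus zero. It has the order $\sqrt{\log(1/\varepsilon)}$ in genus one, and the order $\log(1/\varepsilon)$ in higher genus. For nonsingular quadric intersections and nonsingular plane cubics, we determined it up to an additive constant.

The leading constant remains open for the other curves of genus one, and so does the existence of $\lim E_n^{1/n}$ in higher genus. Our results are asymptotic and concern best approximation. They do not show that the optimization method of [JC07] attains these rates. For applications, one would also like explicit bounds for the terms $O(n)$, and a version in which all Bézier weights are positive.

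## References

- [Ahl35] L. Ahlfors. Zur Theorie der Überlagerungsflächen. *Acta Math.*, 65:157–194, 1935.
- [BX97] C. L. Bajaj and G. L. Xu. Piecewise rational approximations of real algebraic curves. *J. Comput. Math.*, 15(1):55–71, 1997.
- [BHS87] C. de Boor, K. Höllig, and M. Sabin. High accuracy geometric Hermite interpolation. *Comput. Aided Geom. Des.*, 4:269–278, 1987.
- [Bro78] R. Brody. Compact manifolds and hyperbolicity. *Trans. Amer. Math. Soc.*, 235:213–219, 1978.
- [GL04] X.-S. Gao and M. Li. Rational quadratic approximation to real algebraic curves. *Comput. Aided Geom. Des.*, 21(8):805–828, 2004.
- [Gon74] A. A. Gonchar. The rate of rational approximation and the property of single-valuedness of an analytic function in the neighborhood of an isolated singular point. *Math. USSR-Sb.*, 23(2):254–270, 1974.
- [Gro82] M. Gromov. Volume and bounded cohomology. *Publ. Math. IHÉS*, 56:5–99, 1982.
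- [Jär91] P. Järvi. Generalizations of Picard's theorem for Riemann surfaces. *Trans. Amer. Math. Soc.*, 323:749–763, 1991.
- [JC07] B. Jüttler and P. Chalmovianský. A predictor–corrector-type technique for the approximate parameterization of intersection curves. *Appl. Algebra Engrg. Comm. Comput.*, 18:151–168, 2007.
- [Nis79] T. Nishino. Prolongements analytiques au sens de Riemann. *Bull. Soc. Math. France*, 107:97–112, 1979.
- [PRSS09] S. Pérez-Díaz, S. L. Rueda, J. Sendra, and J. R. Sendra. Approximate parametrization of plane algebraic curves by linear systems of curves. arXiv:0901.0320, 2009.
- [Rak16] E. A. Rakhmanov. The Gonchar–Stahl $\rho^2$-theorem and associated directions in the theory of rational approximations of analytic functions. *Sb. Math.*, 207(9):1236–1266, 2016.
- [RSS11] S. L. Rueda, J. Sendra, and J. R. Sendra. Approximate parametrization of space algebraic curves. arXiv:1107.1584, 2011.
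- [RSS13] S. L. Rueda, J. Sendra, and J. R. Sendra. Rational Hausdorff divisors: a new approach to the approximate parametrization of curves. arXiv:1308.4466, 2013.
- [VŽ20] A. Vavpetič and E. Žagar. On optimal polynomial geometric interpolation of circular arcs according to the Hausdorff distance. arXiv:2003.06672, 2020.
- [WJG02] W. Wang, B. Joe, and R. Goldman. Computing quadric surface intersections based on an analysis of plane cubic curves. *Graph. Models*, 64(6):335–367, 2002.
- [Zal75] L. Zalcman. A heuristic principle in complex function theory. *Amer. Math. Monthly*, 82:813–817, 1975.
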